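\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=purple]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diverg}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\linspan}{span}
\newcommand{\its}{\operatorname{it}}
\newcommand{\CC}{\mathbb C}
\newcommand{\rd}{\mathrm d}
\newcommand{\ri}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
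\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\amax}{a_{\mathsf{max}}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1.}}

\begin{document}

\title{Coarse space size versus GMRES iterations in two-level Schwarz preconditioners for the indefinite Helmholtz problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The theory of $H_k$-GenEO and related two-level methods for the Helmholtz equation gives conditions under which a large enough coarse space makes GMRES robust in the wave-number $k$. We ask how many iterations are needed when the coarse space has a prescribed dimension $r$ and the parallel local solves have diameter $H$. Suppose that the coefficient is constant on some cube, that $hk^2$ is small, that the number of unknowns is polynomial in $k$, that $kH$ exceeds a fixed constant, and that $k^{d-1}\le r\le k^{d-1}/H$. We prove that, for arbitrary local solvers and an arbitrary coarse correction, GMRES needs at least of order $\Theta=k^{d-1}/(Hr)$ iterations, up to a factor $\log k$. The count is the worst case over initial residuals and over polynomially small perturbations of the preconditioned matrix. For most wave-numbers this bound is attained, up to logarithmic factors, by a two-sided variant of $H_k$-GenEO. The variant keeps only the local eigenvalues near zero and uses a least-squares coarse problem. If perturbations are excluded, the best possible count is of order $\Theta^{1/2}$, again for most wave-numbers. The constants depend on the contrast of the coefficient.
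\end{abstract}

\noindent\textbf{MSC Classes:} \texttt{65N22, 65N55, 65F10}

\section{Introduction}

We study two-level domain decomposition preconditioners for finite element discretisations of
\begin{subequations}\label{eq:problem}
\begin{alignat}{2}
-\diverg(A\nabla u)-k^2u&=f\qquad&&\text{in }\Omega,\\
u&=0&&\text{on }\partial\Omega,
\end{alignat}
\end{subequations}
where $\Omega\subset\mathbb R^d$, $d=2,3$, the coefficient $A$ is bounded and uniformly positive definite, and $k$ is large. Two parameters describe the size of such a preconditioner. One is the diameter $H$ of the subdomains on which local problems are solved in parallel. The other is the dimension $r$ of the coarse space $V_0$. One would like $H$, $r$ and the number of iterations all to be small, and our subject is the extent to which this is possible.

\bigskip\noindent
\textbf{Aim of the paper and literature review.}
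The GenEO coarse space \cite{Spillane} is assembled from local eigenfunctions whose eigenvalues lie below a tolerance $\tau$. It was analysed for indefinite problems in \cite{BDGMS}. Dolean, Fry, Graham and Langer \cite{DFGL} proposed $H_k$-GenEO, in which the eigenproblems contain the indefinite operator itself and are posed on a second decomposition into larger subdomains. Their conditions for $k$-independent convergence, and those of the later paper \cite{CDFGL}, are
\begin{equation}\label{eq:old}
H\lesssim k^{-1}\qquad\text{and}\qquad\tau\gtrsim(1+C_{\mathsf{stab}})^2k^2,
\end{equation}
where $C_{\mathsf{stab}}$ is the stability constant of \eqref{eq:problem}. One aim of \cite{DFGL} was to find how the size of the coarse space depends on $k$, and \eqref{eq:old} leaves this open. Indeed, for $k\ge1$ the hypothesis of \cite[Theorem~3.1]{DFGL} makes the constant in the approximation property \cite[Lemma~3.4]{DFGL} less than one. Only the whole finite element space has such a property.

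Convergence theory is now also available for coarse spaces of local Helmholtz solutions \cite{HuLi,MASZ,PN}, for localised orthogonal decompositions \cite{LXZZ} and for piecewise polynomials \cite{GS,GST}. These results give sufficient conditions for a bounded or logarithmic number of iterations. In large computations, however, the coarse dimension is often limited in advance and one accepts more iterations. This exchange has been studied numerically \cite{BDJT,DFLPT}. To our knowledge its optimal form has not been determined.

Two obstructions are well known. A one-level method needs about $1/H$ iterations to carry information across $\Omega$; see, for example, \cite[Section~1]{GST}. Also, the numerical rank of the Helmholtz Green's function between separated sets grows with $k$ \cite{EZ}. These facts do not settle the question, because $m$ iterations apply the coarse correction $m$ times and can produce a long-range interaction of rank $mr$. Counting ranks therefore leads only to $m^2r\gtrsim k^{d-1}/H$. We show that, for convergence which survives small perturbations, the correct law is linear in $m$.

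\bigskip\noindent
\textbf{The main results of this paper.}
A preconditioner has \emph{type $(H,r)$} if it is the sum of a matrix that couples only nodes at distance at most $H$ and a matrix of rank at most $r$. Nothing else is required of either part. Let $\its_\eta$ be the number of GMRES iterations that halves every initial residual, for every perturbation of the preconditioned matrix of relative size at most $\eta$. Field-of-values and contraction estimates are stable under small perturbations, so they are upper bounds for a quantity of this kind.

In this summary $A$ is constant on some cube, $hk^2$ is small, the number of unknowns is polynomial in $k$, and $\eta$ is a fixed, sufficiently negative power of $k$. We also assume that $kH$ exceeds a fixed constant and that $k^{d-1}\le r\le k^{d-1}/H$.
\begin{itemize}
\item Every preconditioner of type $(H,r)$ satisfies (Theorem~\ref{thm:lower})
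\begin{equation}\label{eq:intro1}
\its_\eta\gtrsim\frac1{\log k}\,\frac{k^{d-1}}{Hr}.
\end{equation}
\item For most $k$, a two-sided variant of $H_k$-GenEO of type $(H,r)$ satisfies (Theorem~\ref{thm:upper} and Corollary~\ref{cor:law})
\begin{equation}\label{eq:intro2}
\its_\eta\lesssim\log k\;\frac{k^{d-1}}{Hr}.
\end{equation}
It keeps the local eigenvalues in $(-\tau,\tau)$, with $\tau$ of order $r/k^d$, and discards the other negative ones.
\item The perturbations cannot be omitted from \eqref{eq:intro1}. For most $k$, the smallest possible value of $\its_0$ is of order $(k^{d-1}/(Hr))^{1/2}$ (Corollary~\ref{cor:law}).
\end{itemize}
Thus, up to logarithms, the best product of iteration count and coarse dimension is $k^{d-1}/H$ over the whole range of $r$. For subdomains of wavelength size the product is $k^d$. With $O(H^{-d})$ subdomains and $s$ coarse functions on each, \eqref{eq:intro1} requires of order $(kH)^{d-1}/(s\log k)$ iterations, however these functions and the transmission conditions are chosen.

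The main new tool is Proposition~\ref{prop:abstract}. It says that a correction of rank $r$ cannot stably replace the propagation of $2r$ independent waves, however often it is applied. The proof uses a determinant that vanishes to high order at infinity, and the eigenvalue separation theorem of Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS}.

For the upper bound we take the indefinite eigenproblem and the use of two decompositions from \cite{DFGL}. The observation that only nearly resonant components need a global correction underlies wave-ray multigrid \cite{BL}. We also use absorptive local problems with a commutator estimate, as in \cite{GSZ}, the exponential weights of Combes and Thomas \cite{CT}, and two-level Schwarz methods for normal equations (compare \cite{AJS}).

The results concern iteration counts and not set-up costs. They do not cover sequential sweeps over the subdomains. Unlike those of positive definite GenEO theory, our constants depend on the contrast of $A$.

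\section{Useful background}

\subsection{Problem formulation and discretisation}

\begin{assumption}\label{ass:basic}
Throughout the paper the following hold.
\begin{enumerate}
\item[\textup{(i)}] $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a Lipschitz polytope of diameter at most $1$, and $k\ge2$.
\item[\textup{(ii)}] $A$ is measurable, real and symmetric, with $|\xi|^2\le A(x)\xi\cdot\xi\le\amax|\xi|^2$ for all $x\in\Omega$ and $\xi\in\mathbb R^d$.
\item[\textup{(iii)}] $V^h\subset H^1_0(\Omega)$ is the complex Lagrange finite element space of a fixed degree on a shape regular simplicial mesh of width $h\le1/k$. Its dimension is $n$.
\end{enumerate}
\end{assumption}

Unless stated otherwise, constants $c,C>0$ depend only on $d$, $\amax$, the degree and the shape regularity. We write $\asymp$ for two-sided bounds with such constants. Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(\Omega)$, and put
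\[
a(u,v)=(A\nabla u,\nabla v),\quad b(u,v)=a(u,v)-k^2(u,v),\quad(u,v)_{1,k}=a(u,v)+k^2(u,v).
\]
A further subscript restricts the integrals to a subset. For $z\in\CC$ we set $b_z(u,v)=b(u,v)-z(u,v)_{1,k}$.

We identify functions in $V^h$ with their vectors of values at the nodes $x_1,\dots,x_n$. The matrices of $b$ and $(\cdot,\cdot)_{1,k}$ are $\bB$ and $\bD_k$, and the discrete problem is $\bB u=\mathbf f$. For a Hermitian positive definite matrix $\mathbf W$ we write $\|u\|_{\mathbf W}^2=u^*\mathbf Wu$. The operator $\cL=\bD_k^{-1}\bB$ is self-adjoint in $(\cdot,\cdot)_{1,k}$. Its eigenvalues are
\begin{equation}\label{eq:tanh}
\lambda=\frac{\mu-k^2}{\mu+k^2}=\tanh\log\frac{\sqrt\mu}{k}\in(-1,1),
\end{equation}
where $\mu$ runs over the eigenvalues of $a$ relative to $(\cdot,\cdot)$ on $V^h$. The smallest $|\lambda|$ is the discrete inf-sup constant, which we denote by $\nu$.

Let $I_h$ be nodal interpolation. For a continuous real function $\theta$, let $\Xi_\theta v=I_h(\theta v)$. This operator is a real diagonal matrix.

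\begin{lemma}\label{lem:mult}
Let $\theta$ have Lipschitz constant $\alpha$ on an element $K$, and let $\theta_K$ be one of its values on $K$. Then, for $v\in V^h$,
\[
\|\Xi_\theta v-\theta_Kv\|_{1,k,K}\le C\frac\alpha k\|v\|_{1,k,K}.
\]
\end{lemma}

\begin{proof}
The polynomial on the left has nodal values $(\theta(x_l)-\theta_K)v(x_l)$, so its $L^2(K)$ norm is at most $C\alpha h_K\|v\|_K$. By the inverse inequality and $kh_K\le1$, its $(1,k)$-norm is at most $C\alpha\|v\|_K$.
\end{proof}

\subsection{Abstract theory for GMRES with a low-rank correction}

In this subsection $\|\cdot\|$ denotes an inner product norm on $\CC^n$ or $\CC^w$, or an induced operator norm, and all constants are absolute.

\begin{definition}\label{def:its}
For $T\in\CC^{n\times n}$ and $\eta\ge0$, let
\begin{align*}
\rho_m(T)&=\sup_{\|v\|=1}\min\bigl\{\|p(T)v\|:\deg p\le m,\ p(0)=1\bigr\},\\
\its_\eta(T)&=\inf\bigl\{m:\rho_m(T+\Delta)\le\tfrac12\text{ whenever }\|\Delta\|\le\eta\|T\|\bigr\}.
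\end{align*}
\end{definition}

Thus $\rho_m$ is the worst relative residual after $m$ steps of full GMRES; the polynomial may depend on the initial residual. We always have $\its_\eta\ge1$, and $\its_\eta$ is unchanged when $T$ is multiplied by a non-zero scalar. If $T$ is singular, then $\rho_m(T)=1$ for all $m$. Restarting shows that
\begin{equation}\label{eq:restart}
\rho_{jm}(T)\le\rho_m(T)^j.
\end{equation}

We need two facts about Gaussian matrices. The first is \cite[Theorem~1.4]{BGKS}.

\begin{lemma}[Banks, Garza-Vargas, Kulkarni and Srivastava]\label{lem:BGKS}
Let $\|T\|\le1$ in the Euclidean norm and let $0<\varepsilon<1/2$. Let $Z$ be an $n\times n$ matrix of independent centred complex Gaussians of variance $1/n$. With probability at least $1-12/n$, the following all hold: $\|Z\|\le4$; the $n$ eigenvalues of $T+\varepsilon Z$ have mutual distances at least $\varepsilon^4/n^5$; and the infimum of $\|V\|\|V^{-1}\|$ over its eigenvector matrices $V$ is at most $n^2/\varepsilon$.
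\end{lemma}

The second concerns $\vol(M)=\det(M^*M)^{1/2}$. It follows from the usual Gaussian integral for an inverse determinant.

\begin{lemma}\label{lem:vol}
Let $M\in\CC^{n\times q}$ with $1\le q<n$. Let $Z\in\CC^{n\times q}$ have independent centred complex Gaussian entries of equal positive variance. Then
$\mathbb E\bigl[\vol(M)^2/\vol(M+Z)^2\bigr]\le1$.
\end{lemma}

\begin{proof}
We may assume that $M$ has full rank and, by scaling, that the variance is $1$. Every matrix of full column rank satisfies $\vol(M)^{-2}=\pi^{-q}\int_{\CC^q}e^{-|Mv|^2}\rd v$. Since $Zv$ is Gaussian with covariance $|v|^2I$,
\begin{align*}
\mathbb E\vol(M+Z)^{-2}&=\pi^{-q}\int_{\CC^q}(1+|v|^2)^{-n}\exp\Bigl(-\frac{|Mv|^2}{1+|v|^2}\Bigr)\rd v\\
&=\pi^{-q}\int_{|y|<1}(1-|y|^2)^{n-q-1}e^{-|My|^2}\rd y\le\vol(M)^{-2}.
\end{align*}
Here we substituted $v=(1-|y|^2)^{-1/2}y$, which has Jacobian $(1-|y|^2)^{-q-1}$.
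\end{proof}

\begin{proposition}\label{prop:abstract}
Let $T=T_1+F\in\CC^{n\times n}$ with $n\ge14$ and $\rank F\le r$. Let $1\le w<n$ and $L\ge1$ be integers. Suppose that $X\in\CC^{w\times n}$ and $Y\in\CC^{n\times w}$ satisfy
\begin{equation}\label{eq:channels}
XY=I,\qquad XT_1^jY=0\quad(1\le j<L),\qquad\|X\|\|Y\|\le\Gamma.
\end{equation}
\begin{enumerate}
\item[\textup{(a)}] If $w\ge2r$ and $0<\eta\le1$, then $\its_\eta(T)\ge cL/\log(n\Gamma/\eta)$.
\item[\textup{(b)}] In all cases $\its_0(T)\ge\min\{L,w/r\}/(1+\log_2\Gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use orthonormal bases, so that the norms are Euclidean. In the proof of (a) we may assume that the smallest singular value of $T$ exceeds $\eta\|T\|$. Otherwise an admissible perturbation is singular and $\its_\eta(T)=\infty$. After scaling, $\|T\|=1$ and $\|T^{-1}\|<1/\eta$.

\step1 Consider the rational function
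\[
R(z)=\det\bigl(X(T-z)^{-1}TY\bigr),\qquad R(0)=1.
\]
For large $|z|$, the identity $(T-z)^{-1}T=I+z(T-z)^{-1}$ and the resolvent identity give
\[
X(T-z)^{-1}TY=-\sum_{j\ge1}z^{-j}XT_1^jY-zX(T-z)^{-1}F(T_1-z)^{-1}Y.
\]
As $z\to\infty$, the sum is $O(|z|^{-L})$ by \eqref{eq:channels}. The last term is bounded and has rank at most $r$. Hence $w-r$ singular values of the left-hand side are $O(|z|^{-L})$ and the others are bounded. It follows that
\begin{equation}\label{eq:order}
R(z)=O(|z|^{-J}),\qquad J:=L(w-r)\ge Lw/2.
\end{equation}

\step2 By the Schur complement formula,
\[
P(z):=R(z)\det(T-z)=(-1)^w\det\begin{pmatrix}T-z&TY\\X&0\end{pmatrix},
\]
so $P$ is a polynomial. Let $(U\ U')$ be unitary, where the $n-w$ columns of $U$ span $\ker X$. Multiplying the first block column by this matrix and permuting columns, we obtain
\begin{equation}\label{eq:Pbound}
|P(z)|=|\det(XU')|\,\bigl|\det\bigl((T-z)U\ \ TY\bigr)\bigr|\le\Gamma^w\vol\bigl((T-z)U\bigr).
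\end{equation}
The last step is the Hadamard--Fischer inequality.

\step3 Put $\varepsilon=\eta/(4n)$, $\kappa=2n^2/\varepsilon$ and $g=\varepsilon^4/(4n^5)$. With $Z$ as in Lemma~\ref{lem:BGKS}, let
\[
\widetilde T=T+\varepsilon Z,\qquad\Phi(z)=\frac{\vol((T-z)U)}{\vol((\widetilde T-z)U)}.
\]
The entries of $ZU$ are independent Gaussians of equal variance, so $\mathbb E\,\Phi(z)^2\le1$ for each $z$ by Lemma~\ref{lem:vol}. By Fubini's theorem and Markov's inequality, the area integral satisfies
\begin{equation}\label{eq:Phi}
\int_{|z|<3}\Phi(z)^2\le9\pi n
\end{equation}
with probability at least $1-1/n$. Since $13/n<1$, we can fix $Z$ for which \eqref{eq:Phi} and the conclusions of Lemma~\ref{lem:BGKS} hold together.

Then $\|\widetilde T-T\|\le\eta/n$. The eigenvalues $t_1,\dots,t_n$ of $\widetilde T$ are $4g$-separated and satisfy $\eta/2\le|t_l|\le2$. There is an eigenvector matrix $V$ with $\|V\|\|V^{-1}\|\le\kappa$. Finally,
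\begin{equation}\label{eq:dets}
|\det\widetilde T|\le(1+1/n)^n|\det T|\le e\,|\det T|.
\end{equation}

\step4 The function $\widetilde R(z)=P(z)/\det(\widetilde T-z)$ has at most simple poles, located at the $t_l$. Let $c_l$ be its residues. The annulus $g<|z-t_l|<2g$ lies in $\{|z|<3\}$, and on it $\|(\widetilde T-z)^{-1}\|\le\kappa/g$. The volume of $(\widetilde T-z)U$ is at most the product of the $n-w$ largest singular values of $\widetilde T-z$. On the annulus it is therefore at most $(\kappa/g)^w|\det(\widetilde T-z)|$, and \eqref{eq:Pbound} gives
\[
|\widetilde R(z)|\le(\Gamma\kappa/g)^w\Phi(z).
\]
Now $c_l$ is the mean of $(z-t_l)\widetilde R(z)$ over the annulus, whose area is $3\pi g^2$. The Cauchy--Schwarz inequality and \eqref{eq:Phi} yield $|c_l|\le4\sqrt n\,(\Gamma\kappa/g)^w$.

Let $p$ be a polynomial with $p(0)=1$ and $\deg p<J$. By \eqref{eq:order}, $p\widetilde R$ vanishes at infinity, so
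$p(z)\widetilde R(z)=\sum_lc_lp(t_l)/(z-t_l)$.
We evaluate this at $z=0$ and use \eqref{eq:dets} to get
\begin{equation}\label{eq:thick}
e^{-1}\le|\widetilde R(0)|\le\frac{8n^{3/2}}\eta\Bigl(\frac{\Gamma\kappa}g\Bigr)^w\max_l|p(t_l)|.
\end{equation}

\step5 Let $m=\its_\eta(T)$ be finite and let $j=\lceil J/m\rceil-1$, so that $jm<J$. By \eqref{eq:restart}, $\rho_{jm}(\widetilde T)\le2^{-j}$. Applying this to the vector $V(1,\dots,1)^T$, we find $p$ with $p(0)=1$, $\deg p<J$ and $\max_l|p(t_l)|\le\sqrt n\,\kappa\,2^{-j}$. Then \eqref{eq:thick} implies $2^j\le(n\Gamma/\eta)^{Cw}$. Therefore
\[
\frac{Lw}{2m}\le\frac Jm\le j+1\le Cw\log(n\Gamma/\eta).
\]
The factor $w$ cancels, and (a) follows.

\step6 For (b), let $m=\its_0(T)$ and $j=\lfloor\log_2\Gamma\rfloor+1$, and suppose that $jm<\min\{L,w/r\}$. The equations $FT_1^iYy=0$, $0\le i<jm$, impose fewer than $w$ conditions, so they have a solution $y\ne0$. By induction, $T^iYy=T_1^iYy$ for $i\le jm$. Hence $Xp(T)Yy=y$ whenever $p(0)=1$ and $\deg p\le jm$. This gives $\rho_{jm}(T)\ge1/\Gamma>2^{-j}$, contrary to \eqref{eq:restart}.
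\end{proof}

\begin{remark}
The perturbation in \textup{(a)} need not be chosen adversarially. If the condition number of $T$ is less than $1/\eta$, the proof shows that the bound holds for $\its_0(T+\varepsilon\|T\|Z)$ with probability at least $1-13/n$.
\end{remark}

\subsection{Domain decomposition}

From now on $\its_\eta$ refers to the $\bD_k$-inner product, as does GMRES in \cite{DFGL}.

\begin{definition}\label{def:type}
An $n\times n$ matrix has \emph{range $H$} if its $(l,l')$ entry vanishes whenever $|x_l-x_{l'}|>H$. For an integer $r\ge0$, a \emph{preconditioner of type $(H,r)$} is a complex matrix
\[
\bM^{-1}=\bM_1^{-1}+\bQ,
\]
where $\bM_1^{-1}$ has range $H$ and $\rank\bQ\le r$. Despite the notation, no invertibility is assumed.
\end{definition}

The matrix $\bB$ has range $h$, and ranges add under multiplication. Any sum of local operators on subdomains of diameter at most $H$ has range $H$. This includes Dirichlet, impedance and PML solves, exact or inexact, with any partition of unity. If $\bQ$ is a coarse solve on a space of dimension $r$, then the additive preconditioner and the hybrid preconditioner $\bQ+\bM_1^{-1}(I-\bB\bQ)$ have type $(H,r)$. The balancing preconditioner $\bQ+(I-\bQ\bB)\bM_1^{-1}(I-\bB\bQ)$ has type $(H,2r)$.

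For the upper bound we use decompositions with generous overlap. Given $\delta\ge1/k$, let $\chi_j$ be those multilinear hat functions of the lattice $\delta\mathbb Z^d$ that do not vanish identically on $\Omega$, and let $z_j$ be their centres. Put
\[
\Omega_j=\{x\in\Omega:|x-z_j|_\infty<5\delta\}.
\]
Let $V_j$ be the span of the nodal basis functions supported in $\overline{\Omega_j}$, and let $\Xi_j=\Xi_{\chi_j}:V^h\to V_j$. There are at most $C\max\{1,\delta^{-d}\}$ subdomains, and each point lies in at most $10^d$ of them. Using $\sum_j\Xi_j=I$ and Lemma~\ref{lem:mult}, we obtain
\begin{equation}\label{eq:overlap}
\Bigl\|\sum_jv_j\Bigr\|_{1,k}^2\le10^d\sum_j\|v_j\|_{1,k}^2\quad(v_j\in V_j),\qquad
\sum_j\|\Xi_jv\|_{1,k}^2\asymp\|v\|_{1,k}^2\quad(v\in V^h).
\end{equation}
Following \cite{DFGL}, we use a fine decomposition ($\delta=H^f$) for the local solves and a coarse one ($\delta=H^c$) for the eigenproblems. They are marked by superscripts $f$ and $c$.

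Let $\bE_j$ be the matrix of the inclusion $V_j^f\subset V^h$, and put $\bB_j=\bE_j^T\bB\bE_j$ and $\bD_j=\bE_j^T\bD_k\bE_j$. For an absorption parameter $\sigma\in(0,1]$ define
\begin{equation}\label{eq:PG}
\bP=\sum_j\bE_j\bD_j^{-1}\bE_j^T,\qquad
\bK_j=(\bB_j-\ri\sigma\bD_j)^{-1}\bE_j^T\Xi_j^f,\qquad
\bG=\sum_j\bK_j^*\bD_j\bK_j.
\end{equation}
The local problems are solvable because $|b_{\ri\sigma}(v,v)|\ge\sigma\|v\|_{1,k}^2$. By additive Schwarz theory \cite[Chapter~2]{TW}, $\|v\|^2_{\bP^{-1}}$ is the minimum of $\sum_j\|v_j\|_{1,k}^2$ over the splittings $v=\sum_jv_j$ with $v_j\in V_j^f$. So \eqref{eq:overlap} gives
\begin{equation}\label{eq:Pequiv}
\|v\|_{\bP^{-1}}\asymp\|v\|_{1,k}.
\end{equation}

\subsection{The two-sided \texorpdfstring{$H_k$}{Hk}-GenEO coarse space}

\begin{definition}\label{def:coarse}
On each coarse subdomain, let $(p_l^i,\lambda_l^i)$ be a complete set of eigenpairs, with $p_l^i\in V_i^c$, of
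\begin{equation}\label{eq:gevp}
b(p_l^i,v)=\lambda_l^i\,(p_l^i,v)_{1,k}\qquad\text{for all }v\in V_i^c.
\end{equation}
For $\tau>0$, the two-sided coarse space is $V_0=\linspan\{p_l^i:|\lambda_l^i|<\tau\}$, where $i$ runs over all coarse subdomains.
\end{definition}

Let the columns of $\bE_0$ be a basis of $V_0$. With $\bN=\bB\bG\bB$, our preconditioner is
\begin{equation}\label{eq:prec}
\bM^{-1}=\bigl(\bP+\bE_0(\bE_0^*\bN\bE_0)^{-1}\bE_0^*\bigr)\bB\bG.
\end{equation}
The matrices $\bP$, $\bB$ and $\bG$ have ranges $10\sqrt d\,H^f$, $h$ and $2\sqrt d\,H^f$. Hence \eqref{eq:prec} has type $(22H^f,\dim V_0)$.

\begin{remark}
As in $H_k$-GenEO, \eqref{eq:gevp} compares the indefinite form with the $k$-weighted inner product. We impose Dirichlet conditions instead of inserting a partition of unity, and we drop the eigenvalues $\lambda\le-\tau$. Since $V_0$ mixes modes of both signs, we cannot rule out that $\bE_0^*\bB\bE_0$ is singular. This is why \eqref{eq:prec} uses a least-squares coarse problem.
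\end{remark}

\section{Statement of the main results and theoretical tools}

We first state the lower bound, the upper bound and their combination. The rest of the section contains the lemmas from which they are deduced in Section~\ref{sec:proofs}.

\begin{theorem}[Lower bound for all preconditioners of type $(H,r)$]\label{thm:lower}
There is $c_0>0$ with the following property. Suppose that $\Omega$ contains a closed axis-parallel cube of side $\ell_0$ on which $|A(x)-A(y)|\le\omega(|x-y|_\infty)$, with $\omega$ non-decreasing. Let $\ell_*\in(0,\ell_0]$ satisfy
\begin{equation}\label{eq:resolved}
k\ell_*\bigl(kh+\omega(\ell_*)\bigr)\le c_0.
\end{equation}
Then, for $H\ge1/k$, $r\ge0$ and $0<\eta\le1$, every preconditioner of type $(H,r)$ satisfies
\begin{align}
\its_\eta(\bM^{-1}\bB)&\ge\frac c{\log(2n/\eta)}\min\Bigl\{\frac{\ell_*}H,\ \frac{k^{d-1}}{Hr}\Bigr\},\label{eq:lower}\\
\its_0(\bM^{-1}\bB)&\ge c\min\Bigl\{\frac{\ell_*}H,\ \Bigl(\frac{k^{d-1}}{Hr}\Bigr)^{1/2}\Bigr\}.\label{eq:lower0}
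\end{align}
Here $c$ also depends on $\ell_0$, and $1/0=\infty$.
\end{theorem}

If $A$ is constant on the cube and $hk^2\le c_0$, one can take $\ell_*=\ell_0$. Subdomains smaller than $1/k$, as in \cite{DFGL}, are covered by the choice $H=1/k$.

\begin{theorem}[GMRES convergence with the two-sided coarse space]\label{thm:upper}
There is $C_*\ge2$ with the following property. Suppose that $\nu>0$ and
\begin{equation}\label{eq:params}
kH^f\ge C_*,\qquad\sigma=\frac{C_*}{kH^f},\qquad0<\gamma:=\tau kH^f\le1,\qquad H^c\ge\frac{C_*\log(k/\nu)}{k\tau}.
\end{equation}
Then $\bN$ is positive definite. With $\bM^{-1}$ from \eqref{eq:prec}, the matrix $\bM^{-1}\bB$ is self-adjoint in the $\bN$-inner product and its spectrum lies in $[c\gamma^2,C]$. The residuals of GMRES in that inner product satisfy
\begin{equation}\label{eq:rate}
\|\mathbf r^{(m)}\|_{\bN}\le2e^{-c\gamma m}\|\mathbf r^{(0)}\|_{\bN}.
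\end{equation}
In the $\bD_k$-inner product,
\begin{equation}\label{eq:upper}
\its_\eta(\bM^{-1}\bB)\le\frac C\gamma\log\frac2{\gamma\nu}\qquad\text{for }0\le\eta\le c\gamma^2\nu^2.
\end{equation}
\end{theorem}

Theorem~\ref{thm:upper} needs no regularity of $A$ and no mesh condition beyond $kh\le1$. The distance to resonance does not restrict $\tau$ or affect the rate in \eqref{eq:rate}. The price of a small $\tau$ is a large $H^c$: for $\tau\lesssim k^{-1}\log(k/\nu)$ the eigenproblems are posed on all of $\Omega$.

\begin{corollary}[The optimal iteration count]\label{cor:law}
Let $A$ be constant on a closed axis-parallel cube of side $\ell_0$ in $\Omega$. Fix $\vartheta\in(0,1)$ and $\beta\ge2d+3$. There are constants $c,C$, which also depend on $\ell_0$, $\vartheta$ and $\beta$, with the following property. Suppose that
\[
k_0\ge C,\quad hk_0^2\le c,\quad n\le k_0^\beta,\quad\eta=k_0^{-\beta},\quad\frac C{k_0}\le H\le1,\quad k_0^{d-1}\le r\le\frac{k_0^{d-1}}H,
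\]
and put $\Theta=k_0^{d-1}/(Hr)$. Then, for all $k\in[k_0,2k_0]$ outside a set of measure at most $\vartheta k_0$,
\begin{align}
\frac{c\,\Theta}{\log k}&\le\min\its_\eta(\bM^{-1}\bB)\le C\,\Theta\log k,\label{eq:law}\\
c\,\Theta^{1/2}&\le\min\its_0(\bM^{-1}\bB)\le C\,\Theta^{1/2}.\label{eq:law0}
\end{align}
The minima are over all preconditioners of type $(H,r)$, and the upper bound in \eqref{eq:law} is achieved by \eqref{eq:prec}. The exceptional set may depend on $\Omega$, $A$, $V^h$, $H$ and $r$. It is not needed for the lower bounds.
\end{corollary}

\subsection{Discrete propagating waves}

We construct the maps $X$ and $Y$ of Proposition~\ref{prop:abstract}. The map $Y$ produces exact discrete solutions inside small cubes, and $X$ observes them near the centres, far from their residuals.

We use the following estimate \cite[Lemma~3.5]{MS}. If $k\ge1$ and $g\in L^2(\mathbb R^d)$ is supported in the unit ball $B_1$, then the outgoing solution of $-\Delta\psi-k^2\psi=g$ satisfies
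\begin{equation}\label{eq:MS}
k\|\psi\|_{L^2(B_1)}+|\psi|_{H^1(B_1)}+k^{-1}|\psi|_{H^2(B_1)}\le C\|g\|_{L^2(B_1)}.
\end{equation}

\begin{lemma}\label{lem:waves}
Assume the hypotheses of Theorem~\ref{thm:lower} with $c_0$ small enough, and let $16/k\le\ell\le\ell_*$. Then $n\ge14$, and there are an inner product space $\mathcal W$ of dimension $w$ and linear maps $X:V^h\to\mathcal W$, $Y:\mathcal W\to V^h$ such that
\[
c_1k^{d-1}/\ell\le w<n,\qquad XY=I,\qquad\|X\|\|Y\|\le C,
\]
where $c_1=c\ell_0^d$ and $V^h$ carries the $(1,k)$-norm. Moreover, $X\mathbf S\bB Y=0$ for every matrix $\mathbf S$ of range $\ell/8$.
\end{lemma}

\begin{proof}
Inside the given cube choose $\lfloor\ell_0/\ell\rfloor^d$ closed axis-parallel cubes $Q$ of side $\ell$ with disjoint interiors. Let $Q_t$ be the cube concentric with $Q$ of side $t\ell$. Note that $h\le\ell/16$. In Steps 1--3 we fix $Q$. Let $A_0$ be the value of $A$ at its centre, and let $V_Q$ consist of the functions in $V^h$ supported in $Q_{3/4}$. Put $\epsilon=kh+\omega(\ell)$, so that $\epsilon k\ell\le c_0$.

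\step1 For $\psi\in H^2(Q)$ let $\|\psi\|_*=\sum_{j=0}^2k^{1-j}|\psi|_{H^j(Q)}$. Take a smooth function $\chi$ that equals $1$ on $Q_{3/4}$, is supported in the interior of $Q_{7/8}$, and satisfies $|\nabla^j\chi|\le C\ell^{-j}$ for $j\le2$. The function $\mathcal I\psi=I_h(\chi\psi)$ is well defined, since $d\le3$, and is supported in $Q$. The interpolation estimate gives
\[
\|\mathcal I\psi-\chi\psi\|_{1,k}\le Ckh\|\psi\|_*,\qquad\|\mathcal I\psi\|_{1,k}\le C\|\psi\|_*.
\]
If $-\diverg(A_0\nabla\psi)-k^2\psi=g$ in $Q$, it follows from this and $|A-A_0|\le\omega(\ell)$ that
\begin{equation}\label{eq:consistency}
|b(\mathcal I\psi,\phi)-(g,\phi)|\le C\epsilon\|\psi\|_*\|\phi\|_{1,k}\qquad(\phi\in V_Q).
\end{equation}

\step2 We next use a local form of the duality argument of Schatz \cite{Schatz}. For $\phi\in V_Q$, let $\psi_\phi$ be the outgoing solution in $\mathbb R^d$ of the constant coefficient equation with $g=2k^2\phi$. We translate the centre of $Q$ to the origin, substitute $x=\ell A_0^{1/2}x'$ and apply \eqref{eq:MS} with wave-number $k\ell$. This gives $\|\psi_\phi\|_*\le C\ell\|g\|\le Ck\ell\|\phi\|_{1,k}$.

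Put $S\phi=\phi+\mathcal I\psi_\phi$, so that $\|S\phi\|_{1,k}\le Ck\ell\|\phi\|_{1,k}$. Since $b(\phi,\phi')+2k^2(\phi,\phi')=(\phi,\phi')_{1,k}$, estimate \eqref{eq:consistency} shows that
\begin{equation}\label{eq:Scoercive}
|b(S\phi,\phi')-(\phi,\phi')_{1,k}|\le Cc_0\|\phi\|_{1,k}\|\phi'\|_{1,k}\le\tfrac12\|\phi\|_{1,k}\|\phi'\|_{1,k}
\end{equation}
for all $\phi,\phi'\in V_Q$, provided $c_0$ is small.

\step3 For each $\xi'\in(8\pi/\ell)\mathbb Z^{d-1}$ with $|\xi'|\le k/\sqrt{\amax}$, choose one real $\xi_d$ such that $\xi=(\xi',\xi_d)$ satisfies $A_0\xi\cdot\xi=k^2$. Let $\mathcal W_Q$ be the span of the waves $e^{\ri\xi\cdot x}$, with the norm $\|v\|_{\mathcal W_Q}=k\|v\|_{Q_{1/4}}$. These waves are orthogonal in both $L^2(Q)$ and $L^2(Q_{1/4})$, and $|\xi|\le k$. Hence
\[
\dim\mathcal W_Q\ge c(k\ell)^{d-1},\qquad\|v\|_*\le C\|v\|_{\mathcal W_Q}\quad(v\in\mathcal W_Q).
\]
For $v\in\mathcal W_Q$, \eqref{eq:Scoercive} and the Lax--Milgram lemma give a unique $\phi_v\in V_Q$ with $b(S\phi_v,\phi')=b(\mathcal Iv,\phi')$ for all $\phi'\in V_Q$. By \eqref{eq:consistency} with $g=0$, we have $\|\phi_v\|_{1,k}\le C\epsilon\|v\|_*$. The function $Y_Qv=\mathcal Iv-S\phi_v$ is supported in $Q$, and for small $c_0$ it satisfies
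\begin{equation}\label{eq:YQ}
b(Y_Qv,\phi')=0\quad(\phi'\in V_Q),\qquad\|Y_Qv-\chi v\|_{1,k}\le C\epsilon k\ell\|v\|_*\le\tfrac12\|v\|_{\mathcal W_Q}.
\end{equation}

\step4 Let $\mathcal W$ be the orthogonal sum of the $\mathcal W_Q$, and put $Y(v_Q)_Q=\sum_QY_Qv_Q$. Then $w\ge c\ell_0^dk^{d-1}/\ell$ and $\|Y\|\le C$. Let $X_0u$ be the family of $L^2(Q_{1/4})$-orthogonal projections of $u$ onto the spaces $\mathcal W_Q$. We have $\|X_0\|\le1$, and $\|X_0Y-I\|\le1/2$ by \eqref{eq:YQ}. So $X=(X_0Y)^{-1}X_0$ satisfies $XY=I$ and $\|X\|\le2$.

The vector $Xu$ depends only on the values of $u$ at nodes within distance $h$ of $\bigcup Q_{1/4}$. By \eqref{eq:YQ} and the disjointness of the cubes, $\bB Yv$ vanishes at all nodes within distance $\ell/4-h$ of this set. Since $\ell/4-2h\ge\ell/8$, we obtain $X\mathbf S\bB Y=0$.

Finally, each point of $Q$ is within distance $h\le\ell/16$ of a mesh vertex, so $n\ge5^d$. The basis function of a node next to a corner of $Q_{3/4}$ lies in $\ker X$, so $w<n$.
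\end{proof}

\subsection{Properties of the two-sided coarse space}

Let $\cL_i$ be the compression of $\cL$ to $V_i^c$ in $(\cdot,\cdot)_{1,k}$. Its eigenpairs are those of \eqref{eq:gevp}, and its spectrum lies in $[-1,1]$. The next lemma is a finite element version of the Combes--Thomas estimate \cite{CT}.

\begin{lemma}[Localisation of the resolvent]\label{lem:CT}
Let $0<\tau\le1$, $H^c\ge1/k$, $|z|\le3$ and $\dist(z,[-1,1])\ge\tau/2$. For $g=\Xi_i^cv$ with $v\in V^h$,
\[
\|(\cL-z)^{-1}g-(\cL_i-z)^{-1}g\|_{1,k}\le C\tau^{-2}e^{-ck\tau H^c}\|g\|_{1,k}.
\]
\end{lemma}

\begin{proof}
Put $\psi(x)=\max\{|x-z_i|_\infty-2H^c,0\}$ and $\psi_K=\max_K\psi$. For $0<\alpha\le k$, the operators $W_\pm=\Xi_{\exp(\pm\alpha\psi)}$ are inverse to each other. Since $\alpha h\le1$, Lemma~\ref{lem:mult} gives
\begin{equation}\label{eq:weights}
\|W_\pm u-e^{\pm\alpha\psi_K}u\|_{1,k,K}\le C\frac\alpha k\,e^{\pm\alpha\psi_K}\|u\|_{1,k,K}.
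\end{equation}
On each element the two exponential factors cancel in the form $b_z$. Taking $\alpha=ck\tau$ with $c$ small and summing over the elements, we obtain
\[
|b_z(W_-u,W_+u')-b_z(u,u')|\le\tfrac\tau4\|u\|_{1,k}\|u'\|_{1,k}\qquad(u,u'\in V^h).
\]
Let $y=(\cL-z)^{-1}g$ and $\widetilde y=W_+y$. Since $\psi=0$ on every element on which $g$ does not vanish identically,
\[
b_z(W_-\widetilde y,W_+u')=(g,W_+u')_{1,k}=(g,u')_{1,k}.
\]
Thus $\frac\tau2\|\widetilde y\|_{1,k}\le\|(\cL-z)\widetilde y\|_{1,k}\le\|g\|_{1,k}+\frac\tau4\|\widetilde y\|_{1,k}$, and so $\|\widetilde y\|_{1,k}\le4\tau^{-1}\|g\|_{1,k}$.

Let $\zeta=\min\{\max\{\psi/H^c-1,0\},1\}$. Then $\widehat y=y-\Xi_\zeta y$ belongs to $V_i^c$, and $\Xi_\zeta y$ vanishes on the elements with $\psi_K\le H^c$. Lemma~\ref{lem:mult} and \eqref{eq:weights}, applied to $y=W_-\widetilde y$, give
\[
\|y-\widehat y\|_{1,k}\le Ce^{-\alpha H^c}\|\widetilde y\|_{1,k}.
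\]
Finally, $y_i=(\cL_i-z)^{-1}g$ satisfies $b_z(y_i-\widehat y,u')=b_z(y-\widehat y,u')$ for $u'\in V_i^c$. Hence $\frac\tau2\|y_i-\widehat y\|_{1,k}\le4\|y-\widehat y\|_{1,k}$, and the triangle inequality completes the proof.
\end{proof}

Let $\mathcal E_\tau$ be the span of the eigenfunctions of $\cL$ with $|\lambda|<\tau/2$.

\begin{lemma}[Approximation of nearly resonant functions]\label{lem:approx}
Assume $\nu>0$ and \eqref{eq:params}, with $C_*$ large enough. For every $u\in\mathcal E_\tau$ there is $u_0\in V_0$ with $\|u-u_0\|_{1,k}\le\nu\|u\|_{1,k}$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal E_\tau\ne\{0\}$, so that $\tau>\nu$. For an integer $q\ge1$ let $\varphi(z)=\bigl(\tau^2/(\tau^2+z^2)\bigr)^q$. This function is holomorphic on the rectangle $|\operatorname{Re}z|\le2$, $|\operatorname{Im}z|\le\tau/2$, and is bounded there by $(4/3)^q$. Cauchy's formula on the boundary of the rectangle and Lemma~\ref{lem:CT} give
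\[
\|(\varphi(\cL)-\varphi(\cL_i))\Xi_i^cv\|_{1,k}\le C(4/3)^q\nu^{-2}e^{-ck\tau H^c}\|\Xi_i^cv\|_{1,k}.
\]
Let $\Pi_i$ be the spectral projection of $\cL_i$ for $(-\tau,\tau)$. Since $|\varphi(t)|\le2^{-q}$ for real $|t|\ge\tau$, the operator $(I-\Pi_i)\varphi(\cL_i)$ has norm at most $2^{-q}$.

Take $v=\varphi(\cL)^{-1}u$, which satisfies $\|v\|_{1,k}\le(5/4)^q\|u\|_{1,k}$, and put
\[
u_0=\sum_i\Pi_i\varphi(\cL_i)\Xi_i^cv\in V_0.
\]
There are at most $Ck^d$ subdomains, so $\sum_i\|\Xi_i^cv\|_{1,k}\le Ck^{d/2}\|v\|_{1,k}$ by \eqref{eq:overlap}. As $u=\sum_i\varphi(\cL)\Xi_i^cv$, we conclude that
\[
\|u-u_0\|_{1,k}\le Ck^{d/2}\Bigl((5/3)^q\nu^{-2}e^{-ck\tau H^c}+(5/8)^q\Bigr)\|u\|_{1,k}.
\]
Recall that $k/\nu\ge2$. We choose $q=\lceil C'\log(k/\nu)\rceil$ with $C'$ so large that the second term contributes at most $\nu/2$. Since $k\tau H^c\ge C_*\log(k/\nu)$, the same holds for the first term once $C_*$ is large.
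\end{proof}

\begin{lemma}[Size of the coarse space]\label{lem:size}
Fix $k_0\ge2$, a mesh with $2k_0h\le1$, $H^c\ge1/k_0$ and $0<\tau\le1/2$. Let $n_\tau(k)$ be either the total number of eigenvalues of all the $\cL_i$ in $(-\tau,\tau)$, or the number of eigenvalues of $\cL$ in that interval. In both cases
\[
\frac1{k_0}\int_{k_0}^{2k_0}n_\tau(k)\,\rd k\le C\tau k_0^d.
\]
\end{lemma}

\begin{proof}
The local eigenvalues also have the form \eqref{eq:tanh}, with $\mu$ independent of $k$. If $|\lambda|<\tau$, then $|\log(\sqrt\mu/k)|<2\tau$. So each $\mu$ is counted on a subset of $[k_0,2k_0]$ of measure at most $8\tau k_0$, and only if $\sqrt\mu\le2ek_0$.

Each $\Omega_i^c$ lies in a cube of side $s=\min\{10H^c,1\}$. By the min--max principle and $A\ge I$, the number of its eigenvalues with $\sqrt\mu\le2ek_0$ is at most the corresponding number for the Dirichlet Laplacian on that cube. This is at most $(2ek_0s/\pi)^d$, and the sum over the subdomains is at most $Ck_0^d$. For $\cL$ we use a single cube of side $1$.
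\end{proof}

\subsection{Properties of the local solves}

\begin{lemma}\label{lem:N}
Assume $\nu>0$ and the first three conditions of \eqref{eq:params}, with $C_*$ large enough. For $u\in V^h$ write $u=u'+u''$, where $u'\in\mathcal E_\tau$ and $u''$ is $(1,k)$-orthogonal to $\mathcal E_\tau$. Then $\bN$ is positive definite and
\[
c\nu\|u\|_{1,k}+c\gamma\|u''\|_{1,k}\le\|u\|_{\bN}\le C\|u\|_{1,k}.
\]
\end{lemma}

\begin{proof}
Let $y=(\cL-\ri\sigma)^{-1}\cL u$ and $y_j=\bE_j\bK_j\bB u\in V_j^f$. Then $u^*\bN u=\sum_j\|y_j\|_{1,k}^2$, and
\[
b_{\ri\sigma}(y_j,v)=b(u,\Xi_j^fv)=b_{\ri\sigma}(y,\Xi_j^fv)\qquad(v\in V_j^f).
\]
We apply Lemma~\ref{lem:mult} to both arguments, on each element on which $\chi^f_j$ does not vanish identically. This gives
\[
|b_{\ri\sigma}(y_j-\Xi_j^fy,v)|=|b_{\ri\sigma}(y,\Xi_j^fv)-b_{\ri\sigma}(\Xi_j^fy,v)|\le\frac C{kH^f}\|y\|_{1,k,\Omega_j^f}\|v\|_{1,k}.
\]
With $v=y_j-\Xi_j^fy$ and $\sigma kH^f=C_*$, we obtain $\|y_j-\Xi_j^fy\|_{1,k}\le(C/C_*)\|y\|_{1,k,\Omega_j^f}$. For large $C_*$, finite overlap and \eqref{eq:overlap} therefore imply $u^*\bN u\asymp\|y\|_{1,k}^2$.

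In the eigenbasis of $\cL$, the map $u\mapsto y$ multiplies the coefficients by numbers of modulus $|\lambda|/(\lambda^2+\sigma^2)^{1/2}$. This modulus lies between $\nu/\sqrt2$ and $1$. Since $\tau\le\sigma$, it is at least $\tau/(\sqrt5\,\sigma)=\gamma/(\sqrt5\,C_*)$ when $|\lambda|\ge\tau/2$. We now fix $C_*$ large enough for this lemma and for Lemma~\ref{lem:approx}, and the assertion follows.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\bM^{-1}\bB=T_1+F$ with $T_1=\bM_1^{-1}\bB$ and $F=\bQ\bB$. Suppose that $16H\le\ell\le\ell_*$, and take $X$, $Y$ from Lemma~\ref{lem:waves}. We have $T_1^j=\mathbf S\bB$, where $\mathbf S=T_1^{j-1}\bM_1^{-1}$ has range $2jH$ because $h\le1/k\le H$. Hence \eqref{eq:channels} holds with
\[
L=\Bigl\lfloor\frac\ell{16H}\Bigr\rfloor+1,\qquad\Gamma=C,\qquad w\ge\frac{c_1k^{d-1}}\ell.
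\]
For \eqref{eq:lower}, choose $\ell=\min\{\ell_*,c_1k^{d-1}/(2r)\}$. Then $w\ge2r$, and Proposition~\ref{prop:abstract}(a) applies. For \eqref{eq:lower0}, choose $\ell=\min\{\ell_*,(Hk^{d-1}/r)^{1/2}\}$. Then $w/r\ge c_1\ell/H$, and Proposition~\ref{prop:abstract}(b) applies.

In either case, if the chosen $\ell$ is less than $16H$, the asserted lower bound is at most $1$ for small $c$ and holds trivially.
\end{proof}

\begin{remark}
Outside the cube, the proof uses only that $\bB$ has range $h$. Theorem~\ref{thm:lower} therefore also holds with an impedance boundary condition, or with an absorbing layer away from the cube. In the Euclidean inner product, $\Gamma$ is multiplied by at most $\operatorname{cond}(\bD_k)^{1/2}$, which changes only the argument of the logarithm in \eqref{eq:lower}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:N}, $\bN$ is positive definite. We have
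\[
T:=\bM^{-1}\bB=\bP\bN+T_0,
\]
where $T_0$ is the $\bN$-orthogonal projection onto $V_0$. Both terms are self-adjoint in the $\bN$-inner product.

\step1 By Lemma~\ref{lem:N} and \eqref{eq:Pequiv}, $\bN\le C\bP^{-1}$. Hence the eigenvalues of $T$ are at most $C$.

\step2 Split $u=u'+u''$ as in Lemma~\ref{lem:N}. Let $u_0\in V_0$ approximate $u'$ as in Lemma~\ref{lem:approx}, and put $u_1=u-u_0$. Then
\[
\|u_1\|_{1,k}\le\nu\|u\|_{1,k}+\|u''\|_{1,k}\le C\gamma^{-1}\|u\|_{\bN}.
\]
It follows that $\|u_1\|_{\bP^{-1}}$ and $\|u_0\|_{\bN}\le\|u\|_{\bN}+\|u_1\|_{\bN}$ are both at most $C\gamma^{-1}\|u\|_{\bN}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|u\|_{\bN}^2=u_0^*\bN T_0u+u_1^*\bN u
&\le\bigl(\|u_0\|_{\bN}^2+\|u_1\|_{\bP^{-1}}^2\bigr)^{1/2}\bigl(\|T_0u\|_{\bN}^2+\|\bN u\|_{\bP}^2\bigr)^{1/2}\\
&\le C\gamma^{-1}\|u\|_{\bN}\,(u^*\bN Tu)^{1/2}.
\end{align*}
So the spectrum of $T$ lies in $[\alpha_-,\alpha_+]$, where we may take $\alpha_-=c\gamma^2\le1/2$ and $\alpha_+=C\ge1$.

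\step3 Let $p_m$ be the Chebyshev polynomial of degree $m$ for $[\alpha_-,\alpha_+]$, normalised by $p_m(0)=1$. On this interval
\begin{equation}\label{eq:cheb}
|p_m|\le2\varrho^{-m},\qquad\varrho=\frac{\sqrt{\alpha_+}+\sqrt{\alpha_-}}{\sqrt{\alpha_+}-\sqrt{\alpha_-}}\in[1+c\gamma,6].
\end{equation}
This proves \eqref{eq:rate}.

\step4 By Lemma~\ref{lem:N}, operator norms in $\|\cdot\|_{\bN}$ and in $\|\cdot\|_{\bD_k}$ differ by a factor of at most $C/\nu$. Thus $\|\Delta\|_{\bD_k}\le\eta\|T\|_{\bD_k}$ implies $\|\Delta\|_{\bN}\le C\eta/\nu^2$.

Consider the Bernstein ellipse with foci $\alpha_\pm$ and parameter $\varrho^{1/2}$. Its length is at most $C$, and $|p_m|\le2\varrho^{-m/2}$ on it. Its distance from $[\alpha_-,\alpha_+]$ is
\[
\tfrac14(\alpha_+-\alpha_-)\bigl(\varrho^{1/2}+\varrho^{-1/2}-2\bigr)\ge c\gamma^2.
\]
If $\eta\le c\gamma^2\nu^2$ with $c$ small, then $\|\Delta\|_{\bN}$ is at most half this distance. The ellipse then encloses the spectrum of $T+\Delta$, and on it the resolvent of $T+\Delta$ has $\bN$-norm at most $C\gamma^{-2}$. Cauchy's formula yields
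\[
\|p_m(T+\Delta)\|_{\bD_k}\le C\nu^{-1}\gamma^{-2}\varrho^{-m/2},
\]
which proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Constants may now depend on $\ell_0$, $\vartheta$ and $\beta$. Note that $1\le\Theta\le1/H\le k_0$.

\step1 Theorem~\ref{thm:lower} applies with $\omega=0$ and $\ell_*=\ell_0$. Since $\ell_0/H\ge\ell_0\Theta$ and $\log(2n/\eta)\le C\log k$, both lower bounds hold for every $k\in[k_0,2k_0]$.

\step2 With a small constant $c_2$, set
\[
H^f=\frac H{22},\qquad\nu_0=\frac{c_2}{k_0^d},\qquad\tau=\frac{c_2r}{k_0^d},\qquad H^c=\frac{C_*\log(2k_0/\nu_0)}{k_0\tau}.
\]
These quantities do not depend on $k$. We have $kH^f\ge C_*$, and $\gamma=\tau kH^f$ satisfies $\gamma\le1$ and $\gamma\asymp1/\Theta$.

We apply Lemma~\ref{lem:size} and Markov's inequality twice: to $\cL$ with tolerance $\nu_0$, and to the $\cL_i$ with tolerance $\tau$. For small $c_2$, outside two sets of measure at most $\vartheta k_0/3$ each, we obtain $\nu\ge\nu_0$ and $\dim V_0\le r$. For these $k$, \eqref{eq:params} holds with $\sigma=C_*/(kH^f)$, and \eqref{eq:prec} has type $(H,r)$. Moreover $\gamma^2\nu^2\ge ck_0^{-2d-2}$, so $\eta$ is admissible in \eqref{eq:upper} when $k_0$ is large. This proves the upper bound in \eqref{eq:law}.

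\step3 For \eqref{eq:law0}, put $\tau'=\Theta^{-1/2}/(2k_0H^f)$, so that $\gamma'=\tau'kH^f$ lies between $\Theta^{-1/2}/2$ and $\Theta^{-1/2}$. By Lemma~\ref{lem:size}, outside a third set of measure at most $\vartheta k_0/3$,
\[
\dim\mathcal E_{\tau'}\le C\tau'k_0^d\le Cr\,\Theta^{1/2}.
\]

We modify $\bP$ slightly to make the eigenvalues of $\bP\bN$ simple. There is a positive diagonal matrix $\Lambda$ for which $\Lambda\bN$ has simple eigenvalues. To find it, start from $\Lambda=0$ and make the diagonal entries positive one at a time. A small enough new entry keeps the existing positive eigenvalues simple and creates one more near zero. The discriminant of the characteristic polynomial of $(s\bP+\Lambda)\bN$ is then a polynomial in $s$ that does not vanish at $s=0$. So, for large $s$, the matrix $\widetilde\bP=\bP+s^{-1}\Lambda$ satisfies $\bP\le\widetilde\bP\le2\bP$, and $T_1=\widetilde\bP\bN$ has simple eigenvalues.

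The matrix $T_1$ is self-adjoint in the $\widetilde\bP^{-1}$-inner product. By Lemma~\ref{lem:N}, \eqref{eq:Pequiv} and the min--max principle, it has no eigenvalue above $\alpha_+=C$ and at most $\dim\mathcal E_{\tau'}$ eigenvalues below $\alpha_-=c/\Theta$.

\step4 We move these small eigenvalues by pole assignment \cite{Wonham}. Divide them into at most $r$ groups, each with at most $q\le C\Theta^{1/2}$ members. On the invariant subspace of one group, $T_1$ is a diagonal matrix with distinct entries $t_l$. Adding the rank-one matrix $y\,(1,\dots,1)$ gives the characteristic polynomial
\[
\Bigl(1-\sum_l\frac{y_l}{z-t_l}\Bigr)\prod_l(z-t_l).
\]
By partial fractions, $y$ can be chosen to make this a power of $z-\alpha_+$. Let $F$ be the sum of these rank-one maps, each extended by zero on the other eigenvectors. Then
\[
\bM^{-1}=\widetilde\bP\bB\bG+F\bB^{-1}
\]
has type $(H,r)$, and $\bM^{-1}\bB=T_1+F$.

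Let $p(t)=(1-t/\alpha_+)^qp_m(t)$, with $p_m$ as in \eqref{eq:cheb}. By the Cayley--Hamilton theorem, $p(T_1+F)$ vanishes on the modified subspaces. On their $\widetilde\bP^{-1}$-orthogonal complement it equals $p(T_1)$, and there the spectrum of $T_1$ lies in $[\alpha_-,\alpha_+]$. Using \eqref{eq:Pequiv} we obtain
\[
\|p(T_1+F)\|_{\bD_k}\le C\exp\bigl(-cm\,\Theta^{-1/2}\bigr).
\]
Hence $\its_0(\bM^{-1}\bB)\le q+C\Theta^{1/2}\le C\Theta^{1/2}$, which completes the proof.
\end{proof}

\end{document}
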